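# Policy-Regret Minimization in Markov Games against Opponents That Never Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of policy regret in Markov games with function approximation when the opponent reacts to the empirical distribution of *all* the learner's past policies, as in fictitious play. If the function classes have Eluder dimension $d$ and the reaction has $\beta$ derivatives, the optimal rate is $\tilde\Theta(T^{(2\beta+d-1)/(3\beta+d-1)})$. For analytic reactions, which include logit fictitious play, and for opponents that sample $m$ past episodes, it is $\tilde\Theta(T^{2/3})$ for every fixed $d$. In these three cases the number of episodes needed is respectively exponential, quasi-polynomial and polynomial in $d$. One algorithm attains all the rates. It extrapolates the opponent's behavior to a history that never occurred.

## 1. Introduction

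Policy regret (Arora et al., 2012) asks how much a learner loses relative to using one policy from the start, given that the opponent would then have behaved differently. Nguyen-Tang & Arora (2024) brought this criterion to Markov games and showed that unrestricted memory forces linear regret. Nguyen-Tang & Arora (2025) treat function approximation under Eluder-type conditions, for a Lipschitz opponent that reacts to the last $m$ policies. They name unbounded memory as their first open direction. Arora (2026) makes the dependence on $m$ additive and covers memory that fades geometrically.

These results leave out a classical model of a learning opponent. In fictitious play (Brown, 1951), and in its logit and sampled versions (Fudenberg & Levine, 1995; Kaniovski & Young, 1995), the opponent weighs the whole past equally. After $n$ episodes, a new policy must be held until episode $n/\epsilon$ before it makes up all but an $\epsilon$ fraction of the record. Each experiment therefore multiplies the elapsed time, and no warm-up period of fixed length helps. We ask:

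**What is the optimal policy regret against an opponent that never forgets?**

The answer depends on how smoothly the opponent reacts.

- **Finite smoothness.** With $\beta$ derivatives, the minimax exponent of $T$ is exactly $(2\beta+d-1)/(3\beta+d-1)$. For Lipschitz opponents it is $(d+1)/(d+2)$. The Eluder dimension, a multiplicative factor under bounded memory, moves into the exponent.
- **Analytic reactions.** The exponent is $2/3$ for every fixed $d$. To reach average regret $d^{-4}$, $d^{\Theta(\log d)}$ episodes are necessary and sufficient.
- **Random recall.** Suppose the opponent applies an arbitrary rule to $m$ episodes sampled from the whole past. Up to polynomial factors in the problem parameters and $\log T$, the minimax regret is $\big(\binom{m+d-1}{m}^{\theta}T\big)^{2/3}$ with $1/2\le\theta\le5/2$. Moreover, $\theta\to1$ as $d/m$ or $m/d$ grows.

The upper bounds need only realizability and an Eluder condition, with a model of the opponent on constant histories alone. The lower bounds hold even when the game is known and the opponent belongs to a known list of $d+1$ candidates. Table 1 compares the settings.

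| | Nguyen-Tang & Arora (2025) | Arora (2026) | This work |
|---|---|---|---|
| **Memory** | Last $m$ episodes | Bounded or geometrically fading | Entire history |
| **Cost of a policy switch** | Additive | Additive | Multiplicative |
| **Exponent of $T$** | $1/2$ | $1/2$ | $\frac{2\beta+d-1}{3\beta+d-1}$, or $\frac23$ if analytic |

*Table 1.* Policy regret in Markov games under three models of memory.

### 1.1. Technical Contribution

Suppose the learner switches to $\pi$ after episode $n$. At episode $t$, a fraction $q=n/t$ of the record is stale, and the law of the trajectory is a function of the single number $q$. The counterfactual that defines policy regret is its value at $q=0$. We estimate this value by a *signed* average of data collected while $q$ is still large. The lower bounds use the dual object: a function that equals one at $q=0$ and is small wherever the learner can afford to look.

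The closest work on averaging opponents concerns matrix games with exact best responses. Brown et al. (2023) simulate queries by waiting out the past, at exponential cost. They and Ananthakrishnan et al. (2025) prove exponential lower bounds against opponents that follow the running average. We borrow the growing batches and the observation that the average moves slowly. Waiting alone corresponds to our case $\beta=1$.

The extrapolation tools are classical (Richardson & Gaunt, 1927; Donoho, 1994; Demanet & Townsend, 2019). Cortez et al. (2022) use a related polynomial extrapolation, in the treated fraction of a population, for causal inference. Our contribution is to show that extrapolation governs policy regret from both sides.

## 2. Problem Setup and Preliminaries

Consider a two-player Markov game with states $\mathscr S$, learner actions $\mathscr A$, opponent actions $\mathscr B$, horizon $H$ and initial state $s_1$. These sets are finite but may be arbitrarily large. Transitions and rewards are unknown. Rewards are nonnegative and sum to at most one per episode.

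**Interaction protocol.** In episode $t$ the learner picks a Markov policy $\pi^t\in\Pi$ and observes the trajectory $\tau^t=(s_h,a_h,b_h,r_h)_{h\le H}$. For a Markov opponent policy $\nu$, let $Q^{\pi,\nu}$ be the action-value function. We write $f_h(s,\pi,\nu)$ for the mean of $f_h(s,a,b)$ under $a\sim\pi_h(\cdot|s)$ and $b\sim\nu_h(\cdot|s)$.

**Averaging opponents.** Let $\mathbf 1_\pi$ be the point mass at $\pi$. The *archive* at episode $t$ is
$$z_t=\frac1t\sum_{i=1}^t\mathbf 1_{\pi^i}.$$
The opponent draws a Markov policy from $\mathfrak A(\pi^t,z_t)$, using fresh randomness. The unknown rule $\mathfrak A(\pi,z)$ is defined for all finitely supported distributions $z$ on $\Pi$. On the constant history $(\pi,\mathbf 1_\pi)$ it returns a single Markov policy $\mu^*(\pi)$.

Let $P(\pi,z)$ be the resulting trajectory law and $V(\pi,z)$ its expected return. Put $V(\pi)=V(\pi,\mathbf 1_\pi)$, and let $\mathbb E_\pi$ denote expectation under $P(\pi,\mathbf 1_\pi)$.

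**Policy regret.** A learner who always plays $\pi$ always faces $\mu^*(\pi)$. Hence
$$\mathrm{PR}(T)=T\max_{\pi\in\Pi}V(\pi)-\sum_{t=1}^TV(\pi^t,z_t).$$

**Notation.** Logarithms are natural unless a base is shown, $T\ge3$, and maxima are assumed to be attained. Positive constants $c,C$ depend only on their subscripts and may change from line to line.

## 3. Problems with Unbounded Memory

### 3.1. Regularity of the Opponent

**Definition 1** (Profiles). *For a policy $\pi$, an archive $z$ and a function $\ell$ from trajectories to $[-1,1]$, the associated profile is*
$$g(q)=\mathbb E_{\tau\sim P(\pi,\,(1-q)\mathbf 1_\pi+qz)}[\ell(\tau)],\qquad q\in[0,1].$$

For $\rho>1$, let $E_\rho\subset\mathbb C$ be the open ellipse with foci $0,1$ and semi-axes $(\rho\pm\rho^{-1})/4$.

**Definition 2** (Regularity). *The opponent is*

- *$\beta$-smooth, for an integer $\beta\ge1$, if every profile and its $(\beta-1)$-th derivative are $L$-Lipschitz, where $L\ge1$;*
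- *$\rho$-analytic if every profile extends holomorphically to $E_\rho$ with modulus at most $2$;*
- *of degree $m$ if every profile is a polynomial of degree at most $m$.*

Profiles are $L$-Lipschitz in the last two cases as well, with $L=C_\rho$ by Cauchy's estimate and $L=2m^2$ by Markov's inequality. The learner knows the regularity class.

**Example 3.1** (Logit fictitious play). *For arbitrary scores $U_h\in[0,1]$, the opponent plays $b$ at $(h,s)$ with probability proportional to $\exp\big(\eta\int U_h(s,b,\pi')\,z(d\pi')\big)$.*

**Example 3.2** (Recall $m$). *The opponent draws $m$ independent policies from $z$ and applies an arbitrary fixed rule to them and the current policy.*

**Example 3.3** (Linear response). *The opponent plays $\int\mu_h^*(\cdot|s,\pi')\,z(d\pi')$ at $(h,s)$.*

**Lemma 3.1.** *The first opponent is $\rho$-analytic with $\rho=1+1/(\eta\sqrt H)$. The second has degree $m$, and the third has degree $H$.*

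The proof is in Appendix D.

### 3.2. Function Approximation

The learner has a class $\mathcal F$ of tuples $(f_h)_{h\le H}$ with values in $[0,1]$, where $f_{H+1}=0$. It also has a class $\Psi$ of maps from $\Pi$ to Markov opponent policies.

**Assumption 3.1** (Realizability). *We have $\mu^*\in\Psi$, and $Q^{\pi,\mu^*(\pi)}\in\mathcal F$ for every $\pi\in\Pi$.*

A *candidate* is a triple $c=(\pi,f,\mu)\in\Pi\times\mathcal F\times\Psi$. Its predicted value is $v(c)=f_1(s_1,\pi,\mu(\pi))$. Its Bellman residual is
$$\ell_c(\tau)=\sum_{h=1}^H\big[f_h(s_h,a_h,b_h)-r_h-f_{h+1}(s_{h+1},\pi,\mu(\pi))\big]\in[-H,H].$$
Its error on a policy $\pi'$ is
$$\mathcal E(c,\pi')=|\mathbb E_{\pi'}\ell_c|+\mathcal D(\mu,\pi'),\qquad \mathcal D(\mu,\pi')=\mathbb E_{\pi'}\sum_{h}\mathrm{TV}\big(\mu_h(\cdot|s_h,\pi'),\mu^*_h(\cdot|s_h,\pi')\big).$$

**Covering numbers.** Let $\mathcal L\subseteq\{\ell_c\}$ be a finite $1/T$-net in the supremum norm. Let $\bar\Psi\subseteq\Psi$ be a finite $1/T$-net in the distance $\sup_{h,s,\pi}\mathrm{TV}$. Write $\bar\ell_c$ and $\bar\mu$ for the nearest net points. For $d$ batches and failure probability $\delta\in(0,1)$, set
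$$\gamma=2\log\big(2d(|\mathcal L|+|\bar\Psi|^2)/\delta\big).$$
For finite classes, $\gamma=O(\log(d|\Pi||\mathcal F||\Psi|/\delta))$.

## 4. Algorithmic Framework

Our algorithm is **B**atching, **O**ptimism and e**X**trapolation (BOX). It depends on the opponent's regularity only through the following object.

**Definition 3** (Schedule). *An $\epsilon$-schedule consists of times $0=n_0<n_1<\dots<n_d$ and real weights $(w_t)_{t\le n_d}$ such that, for every $j\le d$ and every profile $g$,*
$$\Big|\sum_{t=n_{j-1}+1}^{n_j}w_t\,g(n_{j-1}/t)-g(0)\Big|\le\epsilon,\qquad \sum_{t=n_{j-1}+1}^{n_j}w_t^2\le\frac{\epsilon^2}{\gamma}.$$

Suppose batch $j$ plays $\pi_j$. Let $\hat{\mathbb E}_j\ell=\sum_{t=n_{j-1}+1}^{n_j}w_t\ell(\tau^t)$. For $\mu,\mu'\in\bar\Psi$, define the test
$$\ell^j_{\mu,\mu'}(\tau)=\sum_h\big[\mu_h(Y_h|s_h,\pi_j)-\mathbb I\{b_h\in Y_h\}\big],$$
where $Y_h=\{b:\mu_h(b|s_h,\pi_j)>\mu'_h(b|s_h,\pi_j)\}$. The estimated error of $c=(\pi,f,\mu)$ is
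$$\hat{\mathcal E}_j(c)=|\hat{\mathbb E}_j\bar\ell_c|+\max_{\mu'\in\bar\Psi}\hat{\mathbb E}_j\ell^j_{\bar\mu,\mu'}.$$

---

**Algorithm 1** BOX, given an $\epsilon$-schedule and a parameter $\Gamma\ge1$

1. Set $\alpha=16H\epsilon$ and $\mathcal C=\Pi\times\mathcal F\times\Psi$.
2. For $j=1,\dots,d+1$:
   - Choose $c_j\in\arg\max_{c\in\mathcal C}v(c)$, with policy $\pi_j$. If $j=d+1$, go to Line 3.
   - Play $\pi_j$ in episodes $n_{j-1}+1,\dots,n_j$.
   - If $\hat{\mathcal E}_j(c_j)\le(\Gamma+\frac12)\alpha$, go to Line 3.
   - Remove from $\mathcal C$ every $c$ with $\hat{\mathcal E}_j(c)>\alpha/2$.
3. Play the last chosen policy in all remaining episodes.

---

**Comparison with BOVL (Nguyen-Tang & Arora, 2025).**

- **Similarities.** Both algorithms hold a policy fixed within a batch. Both are optimistic jointly over value functions and opponent models, and neither is computationally efficient in general.
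- **Differences.** BOVL waits for the opponent to settle, then fits squared losses and likelihoods. BOX must learn from an opponent that has not settled, so it uses statistics that are linear in the trajectory law and can be extrapolated. These are the average Bellman errors of Jiang et al. (2017) and the minimum-distance tests of Yatracos (1985), used in model-based RL by Sun et al. (2019).

## 5. Theoretical Guarantees

### 5.1. The Eluder Condition

Following Russo & Van Roy (2013), the *Eluder dimension* of the problem is the largest length of a sequence $(c_j,\pi'_j)$ such that, for some $\alpha'\ge1/T$ and all $j$,
$$\sum_{i<j}\mathcal E(c_j,\pi'_i)^2\le\alpha'^2<\mathcal E(c_j,\pi'_j)^2.$$
This differs from the coefficients of Nguyen-Tang & Arora (2025) in using average Bellman errors and in measuring the opponent's error at every step. The analysis needs only a weaker property.

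**Condition 1** (Parameters $(d,\Gamma)$ at scale $\alpha$). *There are no candidates $c_1,\dots,c_{d+1}$, with policies $\pi_1,\dots,\pi_{d+1}$, such that $\mathcal E(c_j,\pi_i)\le\alpha$ for all $i<j$ and $\mathcal E(c_j,\pi_j)>\Gamma\alpha$ for all $j$.*

Eluder dimension at most $d$ implies Condition 1 with $\Gamma=\sqrt d$ at every $\alpha\ge1/T$: take $\alpha'=\sqrt d\,\alpha$.

**Lemma 5.1** (Linear models). *Suppose that transitions, rewards and $\mathcal F$ are linear in a feature map of dimension $d_{\rm in}$. Suppose that $\Psi$ has one of two forms, for known features $w^\pi_{hs}\in\mathbb R^{d_{\rm adv}}$:*

- *$\mu_h(\cdot|s,\pi)=\Phi_hw^\pi_{hs}$, in which case put $\kappa=1$;*
- *$\mu_h(\cdot|s,\pi)=\mathrm{softmax}(\eta\Phi_hw^\pi_{hs})$ with $\Phi_hw^\pi_{hs}\in[0,1]^{\mathscr B}$, in which case put $\kappa=2|\mathscr B|e^\eta$.*

*Let $D=H(d_{\rm in}+|\mathscr B|d_{\rm adv})$. For every $d\ge1$ and $\epsilon\le1/2$, Condition 1 holds at scale $16H\epsilon$ with $\Gamma=\kappa\sqrt{2(d+1)}\,\epsilon^{-D/(d+1)}$.*

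### 5.2. Main Results

For $d\ge2$ and $m\ge1$, define
$$\mathsf B=\binom{m+d-1}{m},\qquad \lambda=\max\Big\{\frac m{d-1},\frac{d-1}m\Big\},$$
$$\xi^+=\frac1{\log(1+\lambda)},\qquad \xi^-=\min\Big\{\frac12,\ \frac{\log(e+e\log(1+\lambda))}{\log(1+\lambda)}\Big\}.$$
We always have $\xi^+<3/2$, and both $\xi^+$ and $\xi^-$ tend to zero as $\lambda\to\infty$.

**Theorem 1** (Upper bounds). *Let Assumption 3.1 hold, and let the Eluder dimension be at most $d$, where $d\ge2$. Put $W=32H\sqrt d+1+L\log T$. With a suitable schedule, BOX satisfies the following with probability at least $1-\delta$.*

*(a) Against a $\beta$-smooth opponent,*
$$\mathrm{PR}(T)\le C_\beta LW\,T\,(\gamma/T)^{\beta/(3\beta+d-1)}.$$

*(b) Against a $\rho$-analytic opponent,*
$$\mathrm{PR}(T)\le W\min\Big\{\gamma^{1/3}(C_\rho\log T)^{2d/3}\,T^{2/3},\ \ 2T(\gamma/T)^{c_\rho/\log(ed)}\Big\}.$$

*(c) Against an opponent of degree $m$,*
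$$\mathrm{PR}(T)\le4W(m+d)^{4/3}\gamma^{1/3}\big(\mathsf B^{1+\xi^+}T\big)^{2/3}.$$

**Theorem 2** (Lower bounds). *Let $d\ge2$. For each bound below and each $T$ in its range, there are a known game with $H=1$ and a known list of $d+1$ opponents with these properties. Assumption 3.1 holds, the Eluder dimension is at most $d$, and $\gamma=O(\log(d/\delta))$. Every randomized learner, even one allowed all stochastic policies, incurs the stated regret against some opponent on the list.*

*(a) For $\beta$-smooth opponents with $L=1$, and all $T$,*
$$\mathbb E\,\mathrm{PR}(T)\ge c_\beta\,d^{-2}\,T^{(2\beta+d-1)/(3\beta+d-1)}.$$

*(b) For $2$-analytic opponents and all sufficiently large $T$,*
$$\mathbb E\,\mathrm{PR}(T)\ge c_d\,(\log T/\log\log T)^{2(d-1)/3}\,T^{2/3}.$$
*For $2$-analytic opponents, large $d$ and $T\le d^{c\log d}$, we also have $\mathbb E\,\mathrm{PR}(T)\ge cT/d^3$.*

*(c) For opponents with recall $m$ and all sufficiently large $T$,*
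$$\mathbb E\,\mathrm{PR}(T)\ge c\,d^{-4/3}\big(\mathsf B^{1-\xi^-}T\big)^{2/3}.$$

Taking $\delta=1/T$ turns Theorem 1 into a bound in expectation. Table 2 combines the two theorems.

| Opponent | Minimax policy regret, fixed $d$ | Episodes for average regret $d^{-4}$ |
|---|---|---|
| Lipschitz | $\tilde\Theta(T^{(d+1)/(d+2)})$ | $d^{\Theta(d)}$ |
| $\beta$-smooth | $\tilde\Theta(T^{(2\beta+d-1)/(3\beta+d-1)})$ | $d^{\Theta(d)}$ |
| Analytic ($\rho\le2$) | $\tilde\Theta(T^{2/3})$ | $d^{\Theta(\log d)}$ |
| Recall $m$ | $\tilde\Theta(T^{2/3})$ | $d^{O(m)}$ |

*Table 2.* The regularity parameters are fixed. In the last column, $H$ and $\gamma$ are polynomial in $d$.

**Corollary 1.** *In the linear models of Lemma 5.1, suppose that Assumption 3.1 holds, all parameters but $T$ are fixed, and $\gamma=O(\log T)$. Then BOX achieves policy regret*

- *$\tilde O(T^{2/3})$ against linear response or recall $m$;*
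- *$O(T^{2/3+\xi})$, for any prescribed $\xi>0$, against logit fictitious play;*
- *$\tilde O(T^{1-\beta/(5\beta+4D-4)})$ against $\beta$-smooth opponents.*

For linear response, the factor hidden in the first bound is exponential in $H$. This cannot be avoided.

**Proposition 1.** *For $d\ge2$ and $H\ge3$, there is a family of games with $O(d)$ states and actions, and one known linear-response opponent, on which every learner has worst-case expected policy regret at least $c\min\{T/d^2,\,2^{\min(d,H)}\}$.*

**Remark 1** (Unknown memory). For $\beta=1$, the proof uses only one property. After $\pi$ has been played in episodes $n+1,\dots,t$, the conditional law of $\tau^t$ must be within $Ln/t$ of $P(\pi,\mathbf 1_\pi)$ in $\ell_1$. This remains true if the opponent uses any weighted archive whose weights do not increase with age. The Lipschitz bound therefore holds for windows and discount rates that are unknown and change adversarially.

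### 5.3. Proof Sketch

**Step 1: At most $d$ experiments.** Extrapolation estimates every candidate's error on $\pi_j$ as though $\pi_j$ had been played from the start. Each rejected optimistic candidate extends an Eluder sequence. After $d$ rejections, the next one is accurate without being tested. The regret is about $\epsilon T+n_d$ (Appendix A).

**Step 2: The cost of an experiment.** If each batch runs until the stale fraction reaches $q_0$, then $n_d\approx n_1q_0^{-(d-1)}$. With $\beta$ derivatives, $q_0\approx\epsilon^{1/\beta}$ and $n_1\approx\epsilon^{-2}$ suffice. With degree $m$, any $q_0=u^2$ gives an unbiased estimate, with noise amplified by about $(\frac{1+u}{1-u})^m$. Balancing the two costs gives the binomial coefficient (Appendix B).

**Step 3: The cost is necessary.** We hide a bonus $\epsilon$ at one of $d$ actions. It is visible only when that action makes up a $1-q_0$ fraction of the archive. Inspecting all the actions takes about $\epsilon^{-2}q_0^{-(d-1)}$ plays. If there is no bonus, each of those plays later costs a constant, because it stays in the archive (Appendix C).

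## 6. Conclusion and Discussion

Against an opponent that averages its entire past, sublinear policy regret remains possible under an Eluder condition, but $\sqrt T$ regret does not. The optimal rate is set by how well one can extrapolate along a segment of archives.

Several questions remain. The power of the binomial coefficient is determined only up to a constant factor when $m$ and $d$ are comparable. The lower bounds are worst-case over each regularity class, so logit opponents in particular may be easier. Beyond the Lipschitz case, BOX relies on knowing how the opponent weighs the past. Finally, as in the work we build on, the opponent observes policies rather than realized trajectories.

## References

Ananthakrishnan, N., Dagan, Y., and Yang, K. Learning local Stackelberg equilibria from repeated interactions with a learning agent. arXiv:2510.22471, 2025.

Arora, R. Minimax-optimal policy regret in partially observable Markov games. *ICML*, 2026.

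Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

Brown, G. W. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

Brown, W., Schneider, J., and Vodrahalli, K. Is learning in games good for the learners? *NeurIPS*, 2023.

Cortez, M., Eichhorn, M., and Yu, C. L. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.

Demanet, L. and Townsend, A. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 2019.

Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

Fudenberg, D. and Levine, D. K. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, 1995.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. E. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

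Kaniovski, Y. M. and Young, H. P. Learning dynamics in games with stochastic perturbations. *Games and Economic Behavior*, 1995.

Nguyen-Tang, T. and Arora, R. Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

Nguyen-Tang, T. and Arora, R. Policy-regret minimization in Markov games with function approximation. *ICML*, 2025.

Richardson, L. F. and Gaunt, J. A. The deferred approach to the limit. *Philosophical Transactions of the Royal Society A*, 1927.

Rivlin, T. J. *Chebyshev Polynomials*. Wiley, 1990.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

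Trefethen, L. N. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A. Regret of BOX for a General Schedule

**Theorem 3.** *Let $\epsilon\ge1/T$. Suppose that Assumption 3.1 holds, Condition 1 holds at scale $16H\epsilon$, and all profiles are $L$-Lipschitz. For any $\epsilon$-schedule, with probability at least $1-\delta$,*
$$\mathrm{PR}(T)\le16(\Gamma+1)H\epsilon T+n_d(1+L\log T).$$

*Proof.* We may assume $n_d<T$.

**Step 1: Error decomposition.** For $c=(\pi,f,\mu)$, telescoping gives
$$v(c)-V(\pi)=\mathbb E_\pi\ell_c+\mathbb E_\pi\sum_h\big[f_h(s_h,\pi,\mu(\pi))-f_h(s_h,\pi,\mu^*(\pi))\big]\le\mathcal E(c,\pi).\tag{1}$$
The inequality uses $f_h\in[0,1]$. Let $\pi^*$ maximize $V$, and let $c^*=(\pi^*,Q^{\pi^*,\mu^*(\pi^*)},\mu^*)$. Then $v(c^*)=V(\pi^*)$. The Bellman equation gives $\mathcal E(c^*,\pi')=0$ for every $\pi'$.

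**Step 2: Estimation.** Condition on the history before batch $j$, and put $n=n_{j-1}$. Within the batch,
$$z_t=(1-n/t)\mathbf 1_{\pi_j}+(n/t)z_n,$$
where the second term is absent if $n=0$. The trajectories in the batch are independent. For $|\ell|\le H$, the mean of $\ell(\tau^t)/H$ is $g(n/t)$, where $g$ is a profile with $g(0)=\mathbb E_{\pi_j}\ell/H$. Definition 3 and the Azuma–Hoeffding inequality give
$$\Pr\big(|\hat{\mathbb E}_j\ell-\mathbb E_{\pi_j}\ell|>2H\epsilon\big)\le2e^{-\gamma/2}.$$
By a union bound, with probability $1-\delta$ all $|\mathcal L|+|\bar\Psi|^2$ tests are accurate to $2H\epsilon$ in every batch. We work on this event.

For every $\mu'\in\bar\Psi$ we have $\mathbb E_{\pi_j}\ell^j_{\bar\mu,\mu'}\le\mathcal D(\bar\mu,\pi_j)$. If $\mu'$ is the net point nearest to $\mu^*$, then at every step
$$\bar\mu(Y_h)-\mu^*(Y_h)\ge\mathrm{TV}(\bar\mu,\mu')-\epsilon\ge\mathrm{TV}(\bar\mu,\mu^*)-2\epsilon.$$
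Hence $\max_{\mu'}\mathbb E_{\pi_j}\ell^j_{\bar\mu,\mu'}$ is within $3H\epsilon$ of $\mathcal D(\mu,\pi_j)$. Rounding $\ell_c$ costs at most $\epsilon$. Therefore, for all $c$ and all executed batches $j$,
$$|\hat{\mathcal E}_j(c)-\mathcal E(c,\pi_j)|\le8H\epsilon=\alpha/2.\tag{2}$$

**Step 3: The final policy.** By (2), $c^*$ is never removed, so $v(c_j)\ge V(\pi^*)$. Also, $\mathcal E(c_j,\pi_i)\le\alpha$ whenever $i<j$.

If the algorithm stops at some $j\le d$, then $\mathcal E(c_j,\pi_j)\le(\Gamma+1)\alpha$. Otherwise $\mathcal E(c_j,\pi_j)>\Gamma\alpha$ for all $j\le d$, and Condition 1 forces $\mathcal E(c_{d+1},\pi_{d+1})\le\Gamma\alpha$. In both cases (1) shows that the final policy $\hat\pi$ satisfies $V(\hat\pi)\ge V(\pi^*)-(\Gamma+1)\alpha$.

**Step 4: Summation.** Exploration ends at some $n\le n_d$ and costs at most $n$. For $t>n$, the profile of the return gives $V(\hat\pi,z_t)\ge V(\hat\pi)-Ln/t$. Summing over $t$ proves the theorem. $\square$

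With $\Gamma=\sqrt d$, Theorem 3 yields
$$n_d\le\epsilon T\quad\Longrightarrow\quad\mathrm{PR}(T)\le W\epsilon T.\tag{3}$$

## B. Extrapolation Schedules and Proof of Theorem 1

We may assume $\epsilon\le1$, since otherwise the conclusion of (3) is trivial. Every $\epsilon$ chosen below is at least $1/T$. The first batch uses uniform weights. These have no bias and satisfy Definition 3 once $n_1\ge\gamma/\epsilon^2$. We write $(n,n']$ for a later batch and put $\|g\|_n^2=\sum_{n<t\le n'}g(n/t)^2$.

### B.1. Technical Lemmas

Let $\mathsf T_m$ be the Chebyshev polynomial. For $0<u<1$, put $\chi(u)=(\frac{1+u}{1-u})^m$, so that
$$\mathsf T_m\Big(\frac{1+u^2}{1-u^2}\Big)=\frac{\chi(u)+\chi(u)^{-1}}2.$$
We use three classical facts (Rivlin, 1990; Trefethen, 2013). Here $p$ is a polynomial of degree at most $m$.

- **(P1)** If $|p|\le G$ on $[u^2,1]$, then $|p(0)|\le\chi(u)G$, and $|p'|\le2m^2G/(1-u^2)$ on that interval.
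- **(P2)** If $|p|\le1$ on $[0,1]$, then $|p|\le\rho^m$ on $E_\rho$.
- **(P3)** A function that is holomorphic and bounded by $2$ on $E_\rho$ is within $4\rho^{-m}/(\rho-1)$ of some such $p$, uniformly on $[0,1]$.

The nodes $n/t$ are spaced at most $1/n$ apart. If $n'=\lceil n/q_0\rceil$, it follows that
$$\text{every interval }J\subseteq[q_0,1]\text{ with }n|J|\ge4\text{ contains at least }n|J|/2\text{ nodes.}\tag{4}$$

**Lemma B.1.** *Let $n'=\lceil n/u^2\rceil$ and $n(1-u^2)\ge16m^2$. There are weights with $\sum_tw_tp(n/t)=p(0)$ for every $p$ of degree at most $m$, and*
$$\|w\|_2^2\le\frac{32m^2\chi(u)^2}{n(1-u^2)}.$$

*Proof.* Let $G=\max_{[u^2,1]}|p|$. By (P1), $|p|\ge G/2$ on a subinterval of length $(1-u^2)/(4m^2)$. By (4), $\|p\|_n^2\ge G^2n(1-u^2)/(32m^2)$. Since $|p(0)|\le\chi(u)G$, the functional $p\mapsto p(0)$ has squared norm at most the stated bound with respect to $\|\cdot\|_n$. Take $w$ to be its Riesz representer. $\square$

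### B.2. Smooth Opponents

By Lagrange interpolation, there are numbers $a_1,\dots,a_\beta$ with $\sum_ia_ip(1/i)=p(0)$ for all $p$ of degree less than $\beta$. By scaling, $\sum_ia_ip(x/i)=p(0)$ for every $x$. Let $A=\sum_i|a_i|\ge1$, which depends only on $\beta$. Taylor's theorem at zero gives
$$\Big|\sum_ia_ig(x/i)-g(0)\Big|\le ALx^\beta\qquad(0\le x\le1).$$

Set $n_1=\lceil A^2\gamma/\epsilon^2\rceil$. For a later batch, set $M=n\lceil(AL/\epsilon)^{1/\beta}\rceil$ and $n'=2\beta M$. Use the weights
$$w=\sum_{i=1}^\beta a_i\cdot\mathrm{Uniform}\{iv:\ v=M+1,\dots,2M\}.$$
The bias is at most $AL(n/M)^\beta\le\epsilon$, and $\|w\|_2\le A/\sqrt M\le\epsilon/\sqrt\gamma$. So this is an $\epsilon$-schedule, and
$$n_d\le\frac{2A^2\gamma}{\epsilon^2}\Big(\frac{(4\beta)^\beta AL}{\epsilon}\Big)^{(d-1)/\beta}.\tag{5}$$
Choose $\epsilon=(4\beta)^\beta AL\,\theta$ with $\theta=(\gamma/T)^{\beta/(3\beta+d-1)}$. Then $n_d\le\gamma\theta^{-2-(d-1)/\beta}=\theta T\le\epsilon T$. Now (3) proves part (a).

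### B.3. Opponents of Degree $m$

Let $k=d-1$ and $u=k/(k+m)$. Use Lemma B.1 in every later batch, starting from
$$n_1=\Big\lceil\frac{32m^2\chi(u)^2\gamma}{(1-u^2)\epsilon^2}\Big\rceil.$$
Since $1-u^2\ge m/(m+d)$,
$$n_d\le(n_1+d)u^{-2k}\le34(m+d)^2\gamma\,\big(u^{-k}\chi(u)\big)^2/\epsilon^2.$$

The mode of $\mathrm{Binomial}(k+m,u)$ is $k$, so $\mathsf Bu^k(1-u)^m\ge1/(m+d)$. Also $(1+u)^m\le e^{\min(m,k)}$. The elementary bounds
$$(1+\lambda)^{\min(m,k)}\le\mathsf B\le\big(e(1+\lambda)\big)^{\min(m,k)}\tag{6}$$
give $e^{\min(m,k)}\le\mathsf B^{\xi^+}$. Hence
$$u^{-k}\chi(u)\le(m+d)e^{\min(m,k)}\mathsf B\le(m+d)\mathsf B^{1+\xi^+}.\tag{7}$$
Choose $\epsilon^3=34(m+d)^4\gamma\,\mathsf B^{2+2\xi^+}/T$. Then $n_d\le\epsilon T$, and (3) proves part (c).

### B.4. Analytic Opponents

**Long batches.** Let $m=\lceil C_\rho\log T\rceil\ge2$ and $u=1/m$. Then $\chi(u)\le9$ and $n'=m^2n$. Lemma B.1 gives $\|w\|_2^2\le3456m^2/n$, so $\|w\|_1\le59m^2$ by Cauchy–Schwarz. By (P3), the bias is at most $240m^2\rho^{-m}/(\rho-1)$. This is at most $1/T$ when $C_\rho$ is large enough.

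With $n_1=\lceil3456m^2\gamma/\epsilon^2\rceil$, we obtain an $\epsilon$-schedule with $n_d\le3457\gamma m^{2d}/\epsilon^2$. Taking $\epsilon^3=3457\gamma m^{2d}/T$ in (3) proves the first bound in part (b).

**Short batches.** Let $q_0=1-1/(2d)$, $I=[q_0,1]$ and $n'=\lceil n/q_0\rceil$. Then $n_d\le2(n_1+d)$. Let $\mathcal G$ be the set of functions that are holomorphic and bounded by $2$ on $E_\rho$ and real on $[0,1]$. This set is convex and symmetric, and its members are $L$-Lipschitz on $[0,1]$.

We first apply the usual two-constants argument. Let $\mathsf G$ be the Green function of $E_\rho$, and define
$$\varphi(\zeta)=\frac1{|I|}\int_I\mathsf G(\zeta,x)\,dx.$$
This function is harmonic off $I$, tends to zero on $\partial E_\rho$, and satisfies $\varphi(0)\ge\inf_{x\in[1/2,1]}\mathsf G(0,x)=c_\rho>0$. Since $\mathsf G(\zeta,x)\le\log(\mathrm{diam}(E_\rho)/|\zeta-x|)$, it is bounded by $\bar\varphi=C_\rho\log(ed)$.

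Put $\theta=\varphi(0)/\bar\varphi$ and $\sigma=2(\epsilon/2)^{1/\theta}$. For $g\in\mathcal G$ there are two cases.

- Suppose $|g|\le\sigma$ on $I$. The function $\log(|g|/2)+(\varphi/\bar\varphi)\log(2/\sigma)$ is subharmonic on $E_\rho\setminus I$, and its upper limits on the boundary are nonpositive. The maximum principle gives $|g(0)|\le2(\sigma/2)^\theta=\epsilon$.
- Otherwise $|g|\ge\sigma/2$ on a subinterval of $I$ of length $\iota=\min\{1/(4d),\sigma/(2L)\}$. If $n\iota\ge4$, then (4) gives $\|g\|_n^2\ge n\iota\sigma^2/8$.

Set $n_1=\lceil32\gamma/(\iota\sigma^2\epsilon^2)\rceil$ and $a=\epsilon/\sqrt\gamma$. For $n\ge n_1$, the second case gives $a\|g\|_n\ge2\ge|g(0)|$. Thus $g(0)\le\epsilon+a\|g\|_n$ for all $g\in\mathcal G$. The minimax theorem for a bilinear function on two convex sets, one of them compact, now gives
$$\min_{\|w\|_2\le a}\ \sup_{g\in\mathcal G}\Big[g(0)-\sum_tw_tg(n/t)\Big]=\sup_{g\in\mathcal G}\big[g(0)-a\|g\|_n\big]\le\epsilon.$$
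By the symmetry of $\mathcal G$, the minimizing weights satisfy Definition 3.

This schedule has $n_d\le\gamma(2/\epsilon)^{K}$ with $K=C_\rho\log(ed)$. Taking $\epsilon=2(\gamma/T)^{1/(K+1)}$ in (3) proves the second bound in part (b). The learner uses whichever schedule gives the smaller bound. This completes the proof of Theorem 1. $\square$

## C. Proofs of the Lower Bounds

### C.1. A General Construction

Let $H=1$, $\mathscr A=\{0,\dots,d\}$ and $\mathscr B=\{0,1\}$, with reward $r(a,b)=b$. Policies are distributions $x$ on $\mathscr A$, and $\Pi$ is any set of them that contains the pure actions. Let $\bar z$ be the mean of the archive $z$.

Fix $0<\epsilon\le1/8$, $q_0\in(0,1)$ and $\sigma\ge0$. Fix also a function $\psi:[0,1]\to[-1,1]$ with $\psi(0)=1$ and $|\psi|\le\sigma$ on $[q_0,1]$. Opponent $i\in\{0,\dots,d\}$ plays $b=1$ with probability $F_i(x,z)$, where
$$F_0=\tfrac14+\tfrac14\langle x,\bar z\rangle+\tfrac\epsilon2x(0),\qquad F_i=F_0+\epsilon\,x(i)\,\psi(1-\bar z(i))\quad(i\ge1).$$
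All these probabilities lie in $[1/8,5/8]$.

Take $\mathcal F=\{r\}$, and let $\Psi$ contain the $d+1$ responses to constant histories. Then $\ell_c=0$, so $\gamma=O(\log(d/\delta))$. There are at most $d$ nonzero error functions, and each can occur at most once in an Eluder sequence. So the Eluder dimension is at most $d$.

**Lemma C.1.** *Let $0<\Lambda\le\min\{q_0^{-(d-1)},\sigma^{-2}\}$. Every learner satisfies*
$$\max_i\mathbb E_i\,\mathrm{PR}(T)\ge\min\Big\{\frac{\epsilon T}{30d^2},\ \frac{\Lambda}{320\epsilon^2}\Big\}.$$

*Proof.* Let $N_a(t)=\sum_{v\le t}x_v(a)$ and $N_a=N_a(T)$. Put $n_*=1/(20\epsilon^2)$ and $R=\frac18\min\{\epsilon T,n_*\Lambda\}$. We may assume $\mathbb E_0\mathrm{PR}(T)\le R/2$, since otherwise the lemma holds.

**Step 1: Small regret limits exploration.** Against opponent $0$, comparison with the pure action $0$ gives
$$\mathrm{PR}(T)\ge\frac\epsilon2(T-N_0)+\frac14\sum_t\big(1-\langle x_t,\bar z_t\rangle\big)\ge0.$$
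So $\mathrm{PR}(T)\le R$ with $P_0$-probability at least $1/2$. On this event $N_0\ge3T/4$. Moreover,
$$\sum_t\big(1-\langle x_t,\bar z_t\rangle\big)=\sum_t\frac1t\sum_{v\le t}\big(1-\langle x_t,x_v\rangle\big)\ge\frac1{2T}\sum_aN_a(T-N_a)\ge\frac{T-N_0}2.$$
Consequently,
$$T-N_0\le8R\le n_*\Lambda.\tag{8}$$

**Step 2: Some action is barely inspected.** Let $K_i=\sum_tx_t(i)\,\mathbb I\{\bar z_t(i)>1-q_0\}$. We claim that (8) forces $K_i\le n_*$ for some $i\ge1$.

Suppose not. Let $t_i$ be the last time at which $\bar z_t(i)>1-q_0$, and order the actions so that $t_1\le\dots\le t_d$. Put $S_j=\sum_{i=1}^jN_i(t_i)$. Then $S_1>n_*$ and $S_j\le t_j$. For $j\ge2$,
$$S_j-S_{j-1}=N_j(t_j)>(1-q_0)t_j\ge(1-q_0)S_j.$$
Hence $T-N_0\ge S_d>n_*q_0^{-(d-1)}$, which contradicts (8).

Define $I_i=\sum_tx_t(i)\psi(1-\bar z_t(i))^2$. For the action just found, $I_i\le K_i+\sigma^2N_i\le2n_*$. Therefore some fixed $i\ge1$ satisfies
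$$P_0(G)\ge\frac1{2d},\qquad G=\{N_0\ge3T/4,\ I_i\le2n_*\}.$$

**Step 3: Change of measure.** Let $Z=dP_0/dP_i$ on full histories, including the learner's randomness. Under $P_0$, the conditional mean of its factor for episode $t$ is
$$1+\frac{(F_0-F_i)^2}{F_i(1-F_i)}\le\exp\big(10\epsilon^2x_t(i)\psi(1-\bar z_t(i))^2\big).\tag{9}$$
Thus $\mathbb E_0[Ze^{-10\epsilon^2I_i}]\le1$, and so $\mathbb E_0[Z\,\mathbb I_G]\le e$. By Cauchy–Schwarz, $P_0(G)^2\le P_i(G)\,\mathbb E_0[Z\,\mathbb I_G]$. This gives $P_i(G)\ge1/(4ed^2)$.

Against opponent $i$, the pure action $i$ has value $\frac12+\epsilon$. Episode $t$ therefore contributes regret at least $\frac\epsilon2x_t(0)\ge0$. Hence
$$\mathbb E_i\mathrm{PR}(T)\ge\frac{3\epsilon T}8\cdot\frac1{4ed^2}\ge\frac{\epsilon T}{30d^2}.\qquad\square$$

### C.2. Proof of Theorem 2

Along a segment of archives, $\langle x,\bar z\rangle$ and $1-\bar z(i)$ are affine maps of $q$ from $[0,1]$ into $[0,1]$. Every profile has the form
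$$g(q)=\tfrac12(\ell_0+\ell_1)+(\ell_1-\ell_0)\big(F_i(q)-\tfrac12\big),\qquad|\ell_0|,|\ell_1|\le1.\tag{10}$$

**Part (a).** Let $\theta=T^{-\beta/(3\beta+d-1)}$, $\epsilon=\theta/(8\cdot\beta!)$ and $q_0=(\theta/2)^{1/\beta}$. Take $\psi(q)=(1-q/q_0)_+^\beta$ and $\sigma=0$. Both $\epsilon\psi$ and its $(\beta-1)$-th derivative have Lipschitz constant at most $\epsilon\,\beta!/q_0^\beta=1/4$. By (10), the opponents are $\beta$-smooth with $L=1$.

With $\Lambda=q_0^{-(d-1)}$, we have $\Lambda/\epsilon^2\ge\theta^{-2-(d-1)/\beta}=\theta T$. Lemma C.1 gives regret at least $c_\beta\theta T/d^2$.

**A polynomial bump.** Let $k=d-1$. As $u$ runs over $(0,1)$, $u^{-k}$ decreases from $\infty$ to $1$ and $\chi(u)$ increases from $1$ to $\infty$. Let $u$ be the crossing point and $\Xi$ the common value. Take $q_0=u^2$ and
$$\psi(q)=\mathsf T_m\Big(\frac{1+q_0-2q}{1-q_0}\Big)\Big/\ \mathsf T_m\Big(\frac{1+q_0}{1-q_0}\Big).$$
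Then $\psi(0)=1$ and $|\psi|\le1$ on $[0,1]$. Lemma C.1 applies with $\sigma=2/\Xi$ and any $\Lambda\le\Xi^2/4$.

We need two lower bounds on $\Xi$. First, $\Xi^2\ge u^{-k}(1-u)^{-m}\ge\mathsf B$. Second,
$$\log\Xi=\max\{\min(ky,\,my'):\ y>0,\ y'=\log\coth(y/2)\}.$$
The relation between $y$ and $y'$ is symmetric, so we may suppose $k\ge m$. Choose $y=\log(1+\lambda)/\lambda$. Then $ky=m\log(1+\lambda)$, and $e^{y'}\ge2/y\ge(1+\lambda)/\log(1+\lambda)$. Hence
$$\Xi\ge\Big(\frac{1+\lambda}{1+\log(1+\lambda)}\Big)^{\min(m,k)}.\tag{11}$$
Together with (6), the two bounds give $\Xi\ge\mathsf B^{1-\xi^-}$.

**Part (c).** Expand $\psi(q)=\sum_{j=0}^m\psi_j\binom mjq^j(1-q)^{m-j}$. Given $m$ recalled policies, the opponent privately draws an action $a^{(l)}$ from each, and an action $a$ from the current policy. Let $J$ count the $a^{(l)}$ that differ from $i$. The opponent plays $b=1$ with probability
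$$\tfrac14+\tfrac14\mathbb I\{a^{(1)}=a\}+\tfrac\epsilon2\mathbb I\{a=0\}+\epsilon\,\mathbb I\{a=i\ge1\}\,\psi_J.$$
This is a probability when $\epsilon\max_j|\psi_j|\le1/4$, and its mean is $F_i$. Averaging over the private draws gives a rule of recall $m$.

Take $\Lambda=\Xi^2/4$ and $\epsilon=(d^2\Lambda/T)^{1/3}$, which is small enough for large $T$. Lemma C.1 gives regret at least $c\,d^{-4/3}(\Xi T)^{2/3}$.

**Part (b).** Suppose $\epsilon2^m\le1/4$. By (P2), on $E_2$ we have $|F_i-\frac12|\le\frac12+\frac1{16}+\frac14<1$. Since $|\ell_0+\ell_1|+|\ell_1-\ell_0|\le2$, equation (10) gives $|g|\le2$. So the opponents are $2$-analytic.

For the first bound, fix $d$ and take $m=\lfloor\frac14\log_2T\rfloor$. By (11), for large $T$ we may use $\Lambda=c_d(\log T/\log\log T)^{2(d-1)}$. With $\epsilon=(d^2\Lambda/T)^{1/3}$ we have $\epsilon2^m\to0$, and Lemma C.1 gives the claim.

For the second bound, take $m=\lceil\log_2d\rceil$ and $\epsilon=2^{-m}/8\ge1/(16d)$. By (11), for large $d$ we may use $\Lambda=d^{c\log d}$. For $T\le\Lambda$, Lemma C.1 gives regret at least $T/(480d^3)$. $\square$

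### C.3. Proof of Proposition 1

Let $m=H-2$. The learner's only relevant choice is its first action $a\sim x$, in $\{0,\dots,d\}$. At every step the opponent plays $b_h\sim\bar z$, which is a linear response. The state records $a$, whether $b_1=a$, and whether every $b_h$ so far with $h\le m$ equals $a$.

At step $m+1$, game $i$ moves to a state that pays one at step $H$, with probability
$$\tfrac14+\tfrac14\mathbb I\{b_1=a\}+\tfrac\epsilon2\mathbb I\{a=0\}+\epsilon\,\mathbb I\{b_1=\dots=b_m=a=i\ge1\}.$$
All other rewards are zero. The expected return is $F_i$ with $\psi(q)=(1-q)^m$.

For whole trajectories, the conditional mean of the likelihood-ratio factor obeys the bound in (9) with $\psi$ in place of $\psi^2$. Make the same replacement in $I_i$. The proof of Lemma C.1 then applies with $\sigma^2=(1-q_0)^m$. Take $q_0=1/2$ and $\epsilon=1/8$. $\square$

## D. Proofs of the Remaining Statements

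*Proof of Lemma 3.1.* Along a segment of archives, each logit in Example 3.1 is affine in $q$, with slope at most $\eta$ in absolute value. Take complex $q$ with $y=|\mathrm{Im}\,q|\le1/(\eta\sqrt H)$. Each exponential has argument at most $\eta y$ in absolute value, so the softmax is holomorphic with $\ell_1$ norm at most $1/\cos(\eta y)$. Summing over trajectories gives
$$|g(q)|\le\cos(\eta y)^{-H}\le\big(1-\tfrac1{2H}\big)^{-H}\le2.$$
This strip contains $E_\rho$.

In Example 3.2, the trajectory law is linear in the $m$-fold product of the archive, so it has degree at most $m$ in $q$. In Example 3.3, the probability of a trajectory has $H$ factors that are affine in $q$, and its other factors do not depend on $q$. $\square$

*Proof of Lemma 5.1.* We first find vectors $\Delta(c)\in\mathbb R^D$ and seminorms $\|\cdot\|_\pi$ such that
$$\mathcal E(c,\pi)\le\|\Delta(c)\|_\pi\le\kappa\,\mathcal E(c,\pi).\tag{12}$$
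In a linear game with features $\phi$, we have $\mathbb E_\pi\ell_c=\sum_h\langle\omega_h(c),\mathbb E_\pi\phi(s_h,a_h,b_h)\rangle$ for some vectors $\omega_h(c)$. Let $\Delta(c)=(\omega_h(c),\Phi_h-\Phi_h^*)_{h\le H}$. In the first form of $\Psi$, the error $\mathcal E(c,\pi)$ is itself a seminorm of $\Delta(c)$.

In the second form, replace each TV distance by the oscillation (maximum minus minimum) of the difference of the logits. Every action has probability at least $e^{-\eta}/|\mathscr B|$, so $\mathrm{TV}\le\mathrm{osc}\le2|\mathscr B|e^\eta\,\mathrm{TV}$. This proves (12).

Suppose a sequence of length $n=d+1$ violates Condition 1. By the Hahn–Banach theorem, there are linear functionals $y_i$ with $|y_i(\cdot)|\le\|\cdot\|_{\pi_i}$ and $y_i(\Delta(c_i))=\|\Delta(c_i)\|_{\pi_i}$. The matrix $M_{ij}=y_i(\Delta(c_j))/(\kappa\alpha)$ has rank at most $D$. Its entries above the diagonal have modulus at most $1$, and its diagonal entries exceed $\Gamma/\kappa$. Since $\mathcal E\le2H$, all entries have modulus at most $Y=1/(8\epsilon)$.

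On the column space of $M$, consider the positive definite forms
$$\mathsf Q_j(v)=Y^{-2}\|v\|_2^2+\sum_{i\le j}v_i^2.$$
The $j$-th column $v$ satisfies $\mathsf Q_{j-1}(v)\le2n$. By the matrix determinant lemma,
$$\frac{\det\mathsf Q_j}{\det\mathsf Q_{j-1}}\ge1+\frac{M_{jj}^2}{2n}>\epsilon^{-2D/n}.$$
But $\mathsf Q_n=(1+Y^2)\mathsf Q_0$. Multiplying over $j$ gives $\epsilon^{-2D}<(1+Y^2)^D\le\epsilon^{-2D}$, a contradiction. $\square$

*Proof of Corollary 1.* Apply Theorem 3 with the value of $\Gamma$ from Lemma 5.1.

For degree $m$, take $d=\lceil D\log T\rceil$ and $\epsilon=T^{-1/3}$. Then $\Gamma=O(\sqrt d)$. By (7) and $\mathsf B\le d^m$, the schedule of Appendix B.3 has $n_d=\tilde O(\epsilon^{-2})$.

For analytic opponents, fix $d$ with $D/(3d+3)<\xi$ and take $\epsilon=T^{-1/3}$. The long batches of Appendix B.4 have $n_d=\tilde O(T^{2/3})$, and $\Gamma\epsilon T=O(T^{2/3+D/(3d+3)})$.

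For $\beta$-smooth opponents, take $d=2D-1$. By (5), the regret is $\tilde O(\epsilon^{1/2}T+\epsilon^{-2-(2D-2)/\beta})$. Balancing the two terms gives the stated rate. $\square$
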